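# The Minimax Regret of Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression when the learner reads only $m$ of the $d$ attributes of each example and competes over $T$ rounds with the best $k$-sparse predictor. The data are bounded and otherwise arbitrary. For unit Euclidean norms, Foster, Kale and Karloff obtained regret $\tilde O(d^2\sqrt T)$ with $m=k+2$, and the optimal dependence on $d$ and $T$ has remained open. We show that for all fixed $2\le k\le m$ the minimax regret is, up to a logarithmic factor,
$$\min\Big\{T,\ \ d+\min\{d^2,T^{2/3}\}+\sqrt T\cdot\mathbf 1\{m<2k\}\Big\}.$$
Thus the polynomial cost of the dimension is additive, even when $m=k$, and an intermediate $T^{2/3}$ regime is unavoidable. The main algorithm reads a random block of attributes in each round. Its regularizer is built from the first and second moments of the loss coefficients and cancels the variance caused by sampling the block. We also determine the minimax rate for attributes bounded in the maximum norm when $m=k$ or $m\ge 2k$.

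## 1. Introduction

Many prediction tasks limit how many attributes of an example can be measured. To formalize this, fix a sequence of examples $(x_t,y_t)\in\mathbb R^d\times\mathbb R$. In round $t$ the learner selects a set $S_t\subset[d]$ of at most $m$ attributes, is shown $x_{t,i}$ for $i\in S_t$, outputs any real number $\hat y_t$, and is then shown $y_t$. Its regret against $\mathcal W:=\{w:\|w\|_0\le k,\ \|w\|_2\le1\}$ is
$$R_T:=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathcal W}\sum_{t=1}^T(w^\top x_t-y_t)^2. \tag{1}$$
The examples satisfy
$$|y_t|\le1,\qquad \|x_t\|_\infty\le1,\qquad \|x_t\|_2^2\le\rho, \tag{2}$$
for a known $\rho\in[1,d]$. The case $\rho=1$ is the model of Foster et al. (2016), and $\rho=d$ bounds each attribute separately. The minimax regret $R_T^*$ is the infimum over randomized learners of the supremum of (1) over sequences. Our subject is the growth of $R_T^*$ with $d$ and $T$ when the budget $m$ is small.

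Learning from partially observed examples goes back to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) treat regression when the budget applies only during training, and Zolghadr et al. (2013) let an online learner pay for attributes. Kale (2014) asked whether sublinear regret in (1) can be achieved efficiently. Foster et al. (2016) ruled out polynomial-time learners with regret $\mathrm{poly}(d)\,T^{1-\delta}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Efficient learners exist under regularity assumptions on the examples (Kale et al., 2017; Ito et al., 2017).

The information-theoretic question has been less well understood. For $\rho=1$ and $m\ge k+2$, Foster et al. (2016) achieve regret $O\big(\frac{d^2}{(m-k)^2}\sqrt{kT\log d}\big)$. Since the loss is linear in $(w,ww^\top)$, the linear bandit algorithm of Bubeck et al. (2012) gives $O(d\sqrt{kT\log(dT)})$. Cao et al. (2026) point out that the minimax regret without regularity assumptions is unknown. They give a lower bound and new upper bounds for a protocol in which further attributes may be read after predicting. Our quantitative comparisons are with the two bounds above, which concern exactly the model (1)–(2).

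The closest techniques come from bandits. Bubeck et al. (2018) combine entropy with a logarithmic barrier, obtaining a leading term governed by the Euclidean norms of the losses and an additive term proportional to the number of arms. We use their idea of a barrier to control large negative estimates. Saad and Blanchard (2023) obtain constant regret with limited expert advice by combining two experts, and Zimmert and Lattimore (2022) use a log-determinant barrier in linear bandits. Both ideas enter our treatment of $m\ge2k$. Treating each support as an arm or an expert would cost a factor of order $d^k$.

The moment-regularized online sparse algorithm (MOSA) reads one random block of $k$ attributes per round and estimates only the loss terms inside that block (Section 2). Its regret has leading term $\rho\sqrt{T\log d}$, which does not depend on $k$, and an additive term of order $d^2\log(dT)$. A screened version replaces $d^2$ by $\sqrt k\,d+(k\rho T)^{2/3}$ (Section 3). When the budget accommodates two supports, the $\sqrt T$ term can be removed (Section 4). We prove these guarantees (Section 5) and lower bounds for all learners (Section 6). For $\rho=1$ and fixed $2\le k\le m$, they give the following rates up to a logarithmic factor.

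| Horizon | $T\le d$ | $d\le T\le d^{3/2}$ | $d^{3/2}\le T\le d^3$ | $d^3\le T\le d^4$ | $T\ge d^4$ |
|---|---|---|---|---|---|
| $k\le m<2k$ | $T$ | $d$ | $T^{2/3}$ | $d^2$ | $\sqrt T$ |
| $m\ge2k$ | $T$ | $d$ | $T^{2/3}$ | $d^2$ | $d^2$ |

## 2. Moment-Regularized Online Sparse Algorithm (MOSA)

An *action* is a pair $a=(S,w)$, where $|S|=k$ and $w\in\mathcal W$ is supported in $S$ with entries that are multiples of $1/(2d^2T)$. The set $\mathcal A$ of actions is finite, with $\log|\mathcal A|=O(k\log(dT))$. Playing $a$ means reading $S$ and predicting $w^\top x_t$. Its loss is $\ell_t(a):=(w^\top x_t-y_t)^2$.

We expand this loss with nonnegative coefficients. Put $w_0:=-1$ and $x_{t,0}:=y_t$; norms and inner products never include this coordinate. A *term* is a triple $e=(i,j,\sigma)$ with $i,j\in\{0,\dots,d\}$ not both zero and $\sigma\in\{\pm1\}$, where $\sigma=+1$ if $i=j$. The $4d$ terms with $i=0$ or $j=0$ are *linear*. Those with distinct nonzero $i,j$ are *cross* terms. Then
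$$\ell_t(a)=y_t^2+\sum_e c_e(a)z_{t,e},\qquad c_e(a):=(\sigma w_iw_j)_+,\qquad z_{t,e}:=\sigma x_{t,i}x_{t,j}. \tag{3}$$

An action *reveals* $e$ if $i,j\in S\cup\{0\}$. For a distribution $p$ on $\mathcal A$, define
$$M_e(p):=\mathbb E_{a\sim p}\,c_e(a),\qquad V_e(p):=\mathbb E_{a\sim p}\,c_e(a)^2,\qquad P_e(p):=\Pr_{a\sim p}(a\text{ reveals }e).$$
The coefficient $c_e(a)$ lies in $[0,1]$ and vanishes unless $a$ reveals $e$. Also $\sum_ec_e(a)^2=(1+\|w\|_2^2)^2-1$. Together with the Cauchy–Schwarz inequality, this gives
$$V_e\le M_e\le P_e,\qquad M_e^2\le V_eP_e,\qquad \sum_eV_e\le3. \tag{4}$$

To keep the moments positive, select one action for each vector with exactly two nonzero entries, both in $\{\pm1/2\}$. Let $p^\circ$ be uniform on these actions, so that $M_e(p^\circ)\ge1/(8d^2)$ for all $e$. With $\gamma:=1/(kT)$, let $\mathcal P$ be the set of all mixtures $(1-\gamma)p+\gamma p^\circ$. On $\mathcal P$ we use the regularizer
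$$\psi_t(p):=\frac1\eta\sum_eV_e(p)\log\frac{V_e(p)^2}{M_e(p)}+\sum_e\beta_{t,e}\log\frac1{M_e(p)}, \tag{5}$$
with learning rate $\eta>0$ and barrier weights $\beta_{t,e}\ge0$. We state the algorithm for general surrogate values $\tilde z_{t,e}$, which are needed in Section 3. MOSA is the case $\tilde z_{t,e}=z_{t,e}$ and $\beta_{t,e}=2$.

> **Algorithm 1 (MOSA).** For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\sum_{s<t}\langle p,\hat\ell_s\rangle+\psi_t(p)$ over $\mathcal P$.
> 2. Draw $a_t\sim p_t$, play it, and receive $y_t$.
> 3. Set $\hat z_{t,e}:=\tilde z_{t,e}\mathbf 1\{a_t\text{ reveals }e\}/P_e(p_t)$ and $\hat\ell_t(a):=\sum_ec_e(a)\hat z_{t,e}$.

Step 3 inflates the second moment of term $e$ by $1/P_e$. The first sum in (5) has curvature of order at least $V_e/M_e^2\ge1/P_e$ in the variable $M_e$, which compensates for this. Its range is only logarithmic in $d$ because $\sum_eV_e\le3$.

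## 3. Screened Moment-Regularized Online Sparse Algorithm (SMOSA)

The barrier costs a logarithm for each term, and there are order $d^2$ terms. It is needed only when $\tilde z_{t,e}$ can be negative. SMOSA therefore discards the negative values on a pair of attributes until there is evidence that the pair matters.

Assume $T\ge k$ and set $\theta:=(\rho T)^{1/3}k^{-1/6}\ge1$. Let $P_{t,i}$ be the probability that $i\in S_t$ under $p_t$. Split $|x_{t,i}|=u_{t,i}+v_{t,i}$, where
$$u_{t,i}:=|x_{t,i}|\,\mathbf 1\{|x_{t,i}|>\theta P_{t,i}\}.$$
The part $v_{t,i}$ is read often enough for its energy to be estimated. We record it in the counters
$$G_{1,i}:=\theta,\qquad G_{t+1,i}:=G_{t,i}+\frac{v_{t,i}^2\,\mathbf 1\{i\in S_t\}}{P_{t,i}}. \tag{6}$$
A pair of distinct attributes is *active* in round $t$ if $G_{t,i}G_{t,j}\ge4\theta^4$. The part $u_{t,i}$ is covered by a bonus on the linear terms of attribute $i$.

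> **Algorithm 2 (SMOSA).** Run Algorithm 1 with the values below, and update (6) after each round.

| Term $e$ | $\tilde z_{t,e}$ | $\beta_{t,e}$ |
|---|---|---|
| linear, involving attribute $i$ | $z_{t,e}-\sqrt k\,u_{t,i}$ | $4\sqrt k$ |
| cross, on an active pair | $z_{t,e}$ | $2$ |
| any other | $(z_{t,e})_+$ | $0$ |

Each surrogate value can be computed whenever its term is revealed. The counters never decrease, so neither do the barrier weights.

## 4. Paired Supports Algorithm (PASA)

When $m\ge2k$ the learner can evaluate two actions on the same example. It can then predict with their midpoint, or use the second action for exploration at no cost.

Let $\phi(a):=(w_iw_j)_{0\le i,j\le d}$, and identify the span of these vectors with $\mathbb R^D$, where $D\le(d+1)^2$. Both $\ell_t$ and the constant function are linear in $\phi$. Put
$$\Sigma(p):=\mathbb E_{a\sim p}\,\phi(a)\phi(a)^\top,\qquad \kappa:=\min\{k,\rho\},\qquad \eta:=\frac1{640\kappa D}.$$
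Let $\mathcal P'$ be defined as $\mathcal P$, with the uniform distribution on $\mathcal A$ in place of $p^\circ$. The regularizer is now
$$\psi(p):=\frac1\eta\sum_ap(a)\log p(a)-\kappa\log\det\Sigma(p).$$

> **Algorithm 3 (PASA).** For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\sum_{s<t}\langle p,\hat\ell_s\rangle+\psi(p)$ over $\mathcal P'$. Set $\tau_t(a):=\phi(a)^\top\Sigma(p_t)^{-1}\phi(a)$.
> 2. Draw $a_t\sim p_t$. Independently, toss a fair coin and draw $a_t'$ from $p_t$ on heads and from $p_t(\cdot)\tau_t(\cdot)/D$ on tails.
> 3. Read both supports. Output the average of the two predictions on heads, and the prediction of $a_t$ on tails.
> 4. After receiving $y_t$, set
> $$\hat\ell_t(a):=\frac{2D}{D+\tau_t(a_t')}\,\phi(a)^\top\Sigma(p_t)^{-1}\phi(a_t')\,\big(\ell_t(a_t')-\ell_t(a_t)\big).$$

The leverage scores $\tau_t$ have mean $D$ under $p_t$, so Step 2 is well defined.

## 5. Regret Analysis

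The results of this section use two assumptions.

**Assumption 1.** The examples are fixed before the first round and satisfy (2).

**Assumption 2.** The sparsity and the budget satisfy $2\le k\le m\le d$.

Assumption 1 imposes no stochastic model, no linear relation between labels and attributes, and no condition on the design. We write $\mathbb E_t$ for expectation given the rounds before $t$, and $D_\psi$ for the Bregman divergence of $\psi$. We also set
$$H:=6\log\big(2(d+1)^2\big)+1,\qquad \Lambda:=\log(8d^3T).$$
Constants in $O(\cdot)$ are universal.

### 5.1 Regret of MOSA

The first result bounds the effect of a single update.

**Lemma 1.** *Consider Algorithm 1. If $\tilde z_{t,e}\ge-\beta_{t,e}/2$ for every $e$, then for all $p\in\mathcal P$,*
$$\langle p_t-p,\hat\ell_t\rangle-D_{\psi_t}(p,p_t)\le\frac{9\eta}4\sum_eP_e(p_t)\,\hat z_{t,e}^2.$$

*Proof.* See Appendix A.1.

The conditional mean of $P_e(p_t)\hat z_{t,e}^2$ is $\tilde z_{t,e}^2$, so the sampling probabilities disappear. This leads to a bound for the surrogate losses $\tilde\ell_t(a):=\sum_ec_e(a)\tilde z_{t,e}$.

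**Proposition 2.** *Under Assumptions 1–2, both MOSA and SMOSA satisfy, for every $a\in\mathcal A$,*
$$\mathbb E\sum_t\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t(a)\big)\le\frac H\eta+\frac{9\eta}4\,\mathbb E\sum_{t,e}\tilde z_{t,e}^2+\Lambda\,\mathbb E\sum_e\beta_{T,e}+10.$$

*Proof.* See Appendix A.2.

**Theorem 3.** *Under Assumptions 1–2, MOSA with $\eta=\sqrt{H/(18\rho^2T)}$ satisfies*
$$R_T\le9\rho\sqrt{HT}+4(d+1)^2\Lambda+12.$$

*Proof.* See Appendix A.3.

For $\rho=1$ the leading term is $O(\sqrt{T\log d})$. MOSA achieves this while predicting with a member of $\mathcal W$ and reading exactly $k$ attributes.

### 5.2 Regret of SMOSA

Screening biases the losses and shrinks the barrier. The next lemma measures both effects in terms of $k\theta^2=(k\rho T)^{2/3}$.

**Lemma 4.** *Under Assumptions 1–2 and $T\ge k$, SMOSA satisfies, for every $a\in\mathcal A$,*
$$\mathbb E\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(a)\big)\le\mathbb E\sum_t\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t(a)\big)+8k\theta^2.$$
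*Moreover, $\mathbb E\sum_e\beta_{T,e}\le20\sqrt k\,d+2k\theta^2$.*

*Proof.* See Appendix A.4.

**Theorem 5.** *Under Assumptions 1–2 and $T\ge k$, SMOSA with $\eta=\sqrt{H/(36(\rho^2+k\rho)T)}$ satisfies*
$$R_T=O\Big(\rho\sqrt{T\log d}+\big(\sqrt k\,d+(k\rho T)^{2/3}\big)\log(dT)\Big).$$

*Proof.* See Appendix A.5.

For $\rho=1$ and fixed $k$, the average regret vanishes once $T/(d\log d)\to\infty$. At such horizons, most pairs of attributes may never have been observed together.

### 5.3 Regret of PASA

Let $\mathcal V_t:=\mathbb E_{a,a'\sim p_t}(\ell_t(a)-\ell_t(a'))^2$, with independent draws. This quantity controls both the saving from the midpoint and the cost of estimation.

**Lemma 6.** *Under Assumptions 1–2 and $m\ge2k$, PASA satisfies $\mathbb E_t\hat\ell_t(a)=\ell_t(a)-\langle p_t,\ell_t\rangle$ and*
$$\mathbb E_t(\hat y_t-y_t)^2\le\langle p_t,\ell_t\rangle-\frac{\mathcal V_t}{128\kappa},\qquad \mathbb E_t\max_{p\in\mathcal P'}\big[\langle p_t-p,\hat\ell_t\rangle-D_\psi(p,p_t)\big]\le\frac{\mathcal V_t}{128\kappa}.$$

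*Proof.* See Appendix B.1.

The two contributions cancel, leaving only the range of the regularizer.

**Theorem 7.** *Under Assumptions 1–2 and $m\ge2k$, PASA satisfies $R_T=O(\kappa k\,d^2\log(dT))$.*

*Proof.* See Appendix B.2.

## 6. Lower Bounds and Minimax Rates

The lower bounds allow arbitrary nonlinear predictions and unlimited computation. They need the budget to be a restriction.

**Assumption 3.** The dimension satisfies $d\ge4m$.

The first two bounds hold for every budget. They express the cost of finding a hidden attribute and a hidden pair of attributes.

**Proposition 8.** *Under Assumptions 1–3,*
$$R_T^*\ge\frac{\min\{T,d\}}{8m}\qquad\text{and}\qquad R_T^*\ge\frac{\min\{T,\ d^2,\ (\rho T)^{2/3}\}}{1536\,m^3}.$$

*Proof.* See Appendix C.2.

The next two express the cost of choosing between nearly tied supports that cannot be read together.

**Proposition 9.** *Let Assumptions 1–3 hold. If $m<2k$, then $R_T^*\ge\sqrt T/(1600k^5)$. If $m=k$, then also $R_T^*\ge c\,k^{-9}\min\{T,\rho\sqrt T\}$ for a universal $c>0$.*

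*Proof.* See Appendix C.3.

Write $f\lesssim g$ if $f\le\mathrm{poly}(m)\log(dT)\,g$ for a universal polynomial, and $f\asymp g$ if this holds in both directions.

**Theorem 10.** *Let Assumptions 1–3 hold and put $B:=d+\min\{d^2,(\rho T)^{2/3}\}$.*

1. *If $m=k$, then $R_T^*\asymp\min\{T,\ B+\rho\sqrt T\}$.*
2. *If $k<m<2k$, then $\min\{T,\ B+\sqrt T\}\lesssim R_T^*\lesssim\min\{T,\ B+\rho\sqrt T\}$.*
3. *If $m\ge2k$, then $R_T^*\asymp\min\{T,B\}$.*

*In particular, for $\rho=1$,*
$$R_T^*\asymp\min\Big\{T,\ \ d+\min\{d^2,T^{2/3}\}+\sqrt T\cdot\mathbf 1\{m<2k\}\Big\}.$$

*Proof.* See Appendix C.4.

For $\rho=d$ the rate is $\min\{T,d\sqrt T\}$ when $m=k$ and $\min\{T,d^2\}$ when $m\ge2k$. All comparators in the lower bounds have $\|w\|_1\le1$, so the theorem also holds for $k$-sparse comparators in the unit $\ell_1$ ball.

## 7. Conclusions

We determined how the minimax regret of online sparse linear regression depends on the dimension and the horizon, up to a logarithmic factor, for unit Euclidean norms and all fixed $2\le k\le m$. Finding useful attributes costs $d$, and finding useful pairs costs $\min\{d^2,T^{2/3}\}$. A further $\sqrt T$ is paid exactly when two supports do not fit in the budget.

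We have not determined the optimal logarithmic factors or the optimal dependence on $k$ and $m$. For large $\rho$ and $k<m<2k$, the coefficient of $\sqrt T$ is also unresolved. Our algorithms solve convex programs in $(dT)^{O(k)}$ variables, which is consistent with the hardness result of Foster et al. (2016).

## Appendix A. Proofs of Results Leading to Theorems 3 and 5

### A.1 Proof of Lemma 1

Let $f(V,M):=2V\log V-V\log M$. Its Bregman divergence from $(V,M)$ to $(\alpha V,rM)$ is
$$V\Big[2\alpha\log\frac{\alpha}{\sqrt r}-2\alpha+1+r\Big]\ \ge\ V(\sqrt r-1)^2,$$
where we used $\alpha\log(\alpha/s)\ge\alpha-s$. In particular $f$ is convex. The moments are linear in $p$, so $\psi_t$ is convex and its divergence is a sum over terms.

Fix $e$, abbreviate its moments at $p_t$ by $M,V,P$, and put $r:=M_e(p)/M$. The contribution of $e$ to the left side of the lemma is at most
$$g:=\hat zM(1-r)-\frac V\eta(\sqrt r-1)^2-\beta(r-1-\log r).$$

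If $r\le4$, then $(\sqrt r-1)^2\ge(r-1)^2/9$. Maximizing the resulting quadratic and using (4) gives
$$g\le\frac{9\eta}4\,\hat z^2\frac{M^2}V\le\frac{9\eta}4P\hat z^2.$$

If $r>4$, we use the inequality
$$r-1-\log r\ge\frac{r-1}2\qquad(r\ge4). \tag{7}$$
Since $M\le P$ and $\tilde z\ge-\beta/2$, we have $\hat zM\ge-\beta/2$. Hence $\hat zM(1-r)\le\beta(r-1)/2$, and $g\le0$. Summing over $e$ proves the lemma. ∎

### A.2 Proof of Proposition 2

We first recall the standard inequality for follow-the-regularized-leader. Suppose $\psi_1\le\dots\le\psi_T=:\psi_{T+1}$ are convex and differentiable, and $p_t$ minimizes $F_t:=\sum_{s<t}\langle\cdot,\hat\ell_s\rangle+\psi_t$ over a compact convex set. First-order optimality gives
$$F_{t+1}(p_{t+1})\ge F_t(p_t)+D_{\psi_t}(p_{t+1},p_t)+\langle p_{t+1},\hat\ell_t\rangle.$$
Sum over $t$ and use $F_{T+1}(p_{T+1})\le F_{T+1}(\bar p)$. For every feasible $\bar p$, this yields
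$$\sum_t\langle p_t-\bar p,\hat\ell_t\rangle\le\psi_T(\bar p)-\psi_1(p_1)+\sum_t\max_p\big[\langle p_t-p,\hat\ell_t\rangle-D_{\psi_t}(p,p_t)\big]. \tag{8}$$
The inequality applies to (5) because $M_e\le1$ and the barrier weights are nondecreasing. Take $\bar p:=(1-\gamma)\delta_a+\gamma p^\circ$.

Let $N\le2(d+1)^2$ be the number of terms. Since $V\le M\le1$, we have $2V\log V\le f(V,M)\le0$. Also $V\log(1/V)\le V\log N+1/(2N)$. By (4), the first sum in (5) therefore lies in $[-H,0]$. On $\mathcal P$ we have $0\le\log(1/M_e)\le\Lambda$. Thus
$$\psi_T(\bar p)-\psi_1(p_1)\le\frac H\eta+\Lambda\sum_e\beta_{T,e}.$$

Both algorithms satisfy the hypothesis of Lemma 1. For the linear terms of SMOSA this follows from $1+\sqrt k\le2\sqrt k$. In both, $\tilde z_{t,e}$ is determined by the earlier rounds and the fixed example. Hence
$$\mathbb E_t\hat\ell_t=\tilde\ell_t,\qquad \mathbb E_t\big[P_e(p_t)\hat z_{t,e}^2\big]=\tilde z_{t,e}^2.$$

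Finally, $\|w\|_1\le\sqrt k$ implies $|\tilde\ell_t|\le\|w\|_1^2+4\sqrt k\|w\|_1\le5k$ for every action. Replacing $\bar p$ by $\delta_a$ costs at most $10k\gamma T=10$. Taking expectations in (8) completes the proof. ∎

### A.3 Proof of Theorem 3

Round the best comparator toward zero to obtain an action. Each prediction changes by at most $k/(2d^2T)$, so each loss changes by at most $4k^{3/2}/(2d^2T)\le2/T$. Discretization therefore costs at most $2$ in total.

For MOSA, $\tilde\ell_t=\ell_t-y_t^2$ and
$$\sum_ez_{t,e}^2\le2(1+\rho)^2\le8\rho^2,\qquad\sum_e\beta_{T,e}\le4(d+1)^2.$$
Proposition 2 gives $R_T\le H/\eta+18\eta\rho^2T+4(d+1)^2\Lambda+12$. Substituting $\eta$ proves the claim. ∎

### A.4 Proof of Lemma 4

We use the identity $\rho T=\sqrt k\,\theta^3$ throughout. The coefficients of the four linear terms of attribute $i$ sum to $2|w_i|$. Therefore
$$\tilde\ell_t(a)-\big(\ell_t(a)-y_t^2\big)=\sum_{\text{inactive cross }e}c_e(a)(-z_{t,e})_+-2\sqrt k\sum_{i=1}^d|w_i|u_{t,i}. \tag{9}$$

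*Bias for the learner.* The first sum in (9) is nonnegative. Also $\mathbb E_{p_t}|w_i|\le P_{t,i}$, and $P_{t,i}u_{t,i}\le x_{t,i}^2/\theta$ by the definition of $u_{t,i}$. Hence
$$\sum_t\langle p_t,\ell_t-y_t^2-\tilde\ell_t\rangle\le\frac{2\sqrt k\,\rho T}\theta=2k\theta^2. \tag{10}$$

*Bias for the comparator.* We have $|x_{t,i}x_{t,j}|\le v_{t,i}v_{t,j}+u_{t,i}+u_{t,j}$. Since $\|w\|_1\le\sqrt k$, the bonus in (9) absorbs the last two summands. Thus (9) is at most
$$\sum_{i\ne j}|w_iw_j|\,v_{t,i}v_{t,j}\,\mathbf 1\{(i,j)\text{ inactive in round }t\}. \tag{11}$$

Fix $i\ne j$ and put $\Phi_t:=\sqrt{G_{t,i}G_{t,j}}$. Each increment in (6) is at most $\theta$, so the relative increments $\alpha,\alpha'$ of the two counters lie in $[0,1]$. It follows that
$$1+\frac{\alpha+\alpha'}3\le\sqrt{1+\alpha+\alpha'}\le\frac{\Phi_{t+1}}{\Phi_t}\le2.$$
By the arithmetic–geometric mean inequality,
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\Phi_t}3\Big(\frac{v_{t,i}^2}{G_{t,i}}+\frac{v_{t,j}^2}{G_{t,j}}\Big)\ge\frac23v_{t,i}v_{t,j}.$$
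The pair is inactive exactly when $\Phi_t<2\theta^2$, an event determined before round $t$. Since $\Phi_t$ is nondecreasing and at most doubles, its increments over inactive rounds sum to at most $4\theta^2$. Consequently
$$\mathbb E\sum_tv_{t,i}v_{t,j}\mathbf 1\{(i,j)\text{ inactive in round }t\}\le6\theta^2.$$
The expected sum of (11) over $t$ is thus at most $6\theta^2\|w\|_1^2\le6k\theta^2$. Together with (10), this proves the first claim.

*Size of the barrier.* Put $g_i:=G_{T,i}-\theta$ and $Z:=\sum_ig_i$. The variable $Z$ is a sum of at most $T$ nonnegative round increments. Each is at most $k\theta$ and has conditional mean at most $\rho$. Expanding the square gives
$$\mathbb EZ\le\rho T,\qquad\mathbb EZ^2\le k\theta\rho T+\rho^2T^2.$$
A pair active in round $T$ satisfies $\theta(g_i+g_j)+g_ig_j\ge4\theta^4-\theta^2\ge3\theta^4$. Summing over pairs and using $k\le d$, the expected number of active ordered pairs is at most
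$$\frac{2d\theta\,\mathbb EZ+\mathbb EZ^2}{3\theta^4}\le\sqrt k\,d+\frac{k\theta^2}3.$$
Each contributes $4$ to $\sum_e\beta_{T,e}$, and the linear terms contribute $16\sqrt k\,d$. ∎

### A.5 Proof of Theorem 5

The surrogate values satisfy
$$\sum_e\tilde z_{t,e}^2\le2\sum_ez_{t,e}^2+8k\sum_iu_{t,i}^2\le16(\rho^2+k\rho).$$
Proposition 2, Lemma 4 and the rounding argument of Appendix A.3 give
$$R_T\le12\sqrt{HT(\rho^2+k\rho)}+\Lambda\big(20\sqrt k\,d+2k\theta^2\big)+8k\theta^2+12.$$
The claim follows because $\sqrt{k\rho T}\le(k\rho T)^{2/3}=k\theta^2$. ∎

## Appendix B. Proofs of Results Leading to Theorem 7

### B.1 Proof of Lemma 6

Condition on the earlier rounds and write $\Sigma:=\Sigma(p_t)$. The action $a_t'$ is independent of $a_t$ and has law $q(b)=p_t(b)(D+\tau_t(b))/(2D)$. Hence
$$\mathbb E_t\hat\ell_t(a)=\phi(a)^\top\Sigma^{-1}\sum_bp_t(b)\phi(b)\big(\ell_t(b)-\langle p_t,\ell_t\rangle\big).$$
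The expression in parentheses is linear in $\phi(b)$, so the right side equals $\ell_t(a)-\langle p_t,\ell_t\rangle$.

*Prediction loss.* Every action predicts a value of magnitude at most $\sqrt\kappa$, so losses lie in $[0,4\kappa]$. For predictions $h,h'$, the squared difference of their losses is at most $16\kappa(h-h')^2$. The loss of their midpoint is their average loss minus $(h-h')^2/4$. The midpoint is used with probability $1/2$, which gives the first inequality.

*Estimation cost.* Put $\Delta:=\ell_t(a_t')-\ell_t(a_t)$ and $Q(p):=\sum_ap(a)\hat\ell_t(a)^2$. Direct substitution gives
$$Q(p_t)=\frac{4D^2\tau_t(a_t')}{(D+\tau_t(a_t'))^2}\,\Delta^2.$$
Thus $Q(p_t)\le D\Delta^2\le16\kappa^2D$, and so $\eta Q(p_t)\le\kappa$. Moreover, $q(b)$ times the fraction above, evaluated at $b$, is at most $2Dp_t(b)$. Hence $\mathbb E_tQ(p_t)\le2D\mathcal V_t$.

For $p\in\mathcal P'$, factor $p_t-p=(\sqrt{p_t}-\sqrt p)(\sqrt{p_t}+\sqrt p)$. Young's inequality and $\sum_a(\sqrt{p_t(a)}-\sqrt{p(a)})^2\le\mathrm{KL}(p\|p_t)$ give
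$$\langle p_t-p,\hat\ell_t\rangle\le\frac{\mathrm{KL}(p\|p_t)}\eta+\frac\eta2\big(Q(p_t)+Q(p)\big).$$
Let $\lambda$ be the largest eigenvalue of $\Sigma^{-1/2}\Sigma(p)\Sigma^{-1/2}$. Since $\hat\ell_t$ is linear in $\phi$, we have $Q(p)\le\lambda Q(p_t)$. The divergence of $-\log\det$ is the sum of $s-1-\log s$ over all eigenvalues $s$ of that matrix. Therefore
$$\langle p_t-p,\hat\ell_t\rangle-D_\psi(p,p_t)\le\eta Q(p_t)+\frac{\eta Q(p_t)}2(\lambda-1)-\kappa(\lambda-1-\log\lambda).$$
If $\lambda\le4$, this is at most $\frac52\eta Q(p_t)$. If $\lambda>4$, it is at most $\eta Q(p_t)$ by (7). The expected maximum is thus at most $5\eta D\mathcal V_t=\mathcal V_t/(128\kappa)$. ∎

### B.2 Proof of Theorem 7

Let $a$ be the rounded comparator and $p^{\rm u}$ the uniform distribution on $\mathcal A$. Apply (8) with $\bar p:=(1-\gamma)\delta_a+\gamma p^{\rm u}$. By Lemma 6,
$$\mathbb E\sum_t(\hat y_t-y_t)^2-\sum_t\langle\bar p,\ell_t\rangle\le\psi(\bar p)-\psi(p_1).$$
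Since $p_1\le(|\mathcal A|/\gamma)\bar p$ pointwise, $\Sigma(p_1)\preceq(|\mathcal A|/\gamma)\Sigma(\bar p)$. The right side is therefore at most
$$\frac{\log|\mathcal A|}\eta+\kappa D\log\frac{|\mathcal A|}\gamma=O\big(\kappa k\,d^2\log(dT)\big).$$
Mixing costs at most $4\kappa\gamma T\le4$, and rounding costs at most $2$. ∎

## Appendix C. Proofs of Results Leading to Theorem 10

### C.1 Preliminaries

We use the averaging method for bandit lower bounds (Auer et al., 2002). As in Bullins et al. (2016), the hard distributions agree, or nearly agree, on small sets of attributes.

Draw a hidden parameter, and then draw examples independently from a law determined by it. It suffices to bound the average regret against a comparator that depends on this parameter. We may use the law for only $T'\le T$ rounds and supply zero examples afterwards, since those add nonnegative regret. Unspecified attributes are zero.

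For a law $\nu$, let $\nu^S$ be the law of $(x_S,y)$. Given the past and $S_t$, the learner's expected loss is at least the Bayes risk of $\nu^{S_t}$. Let $\mathbb P_\nu$ be the law of the learner's transcript. Sequential coupling and the chain rule give, respectively,
$$\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu'})\le\sum_t\mathbb E_\nu\mathrm{TV}(\nu^{S_t},\nu'^{S_t}),\qquad\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})=\sum_t\mathbb E_\nu\mathrm{KL}(\nu^{S_t}\|\nu'^{S_t}). \tag{12}$$

Let $\xi$ be a uniform sign and $0<\mu\le1/4$. A *hint* is a sign $\zeta$ with $\mathbb E[\zeta\mid\xi]=\mu\xi$. For $N\le\mu^{-2}$ conditionally independent hints,
$$\mathbb E\big[\mathbb E[\xi\mid\zeta_1,\dots,\zeta_N]^2\big]\le3\mu^2N. \tag{13}$$
Indeed, the posterior mean is $\tanh\big(\operatorname{artanh}(\mu)\sum_l\zeta_l\big)$, while $\operatorname{artanh}\mu\le16\mu/15$ and $\mathbb E(\sum_l\zeta_l)^2\le2N$.

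Two hints are *linked* if with probability $\mu$ both equal $\xi$, and otherwise they are opposite uniform signs independent of $\xi$. Each member of a linked pair has the law of an ordinary hint.

### C.2 Proof of Proposition 8

*A hidden attribute.* Let $i$ be uniform in $[d]$, let $y_t$ be uniform signs, and put $x_t=y_t\mathbf e_i$. The comparator $\mathbf e_i$ has zero loss. Until it reads $i$, the learner behaves as it would on zero attributes and has expected loss at least $1$. It reads $i$ within $T':=\min\{T,\lfloor d/(2m)\rfloor\}$ rounds with probability at most $1/2$. Its regret is thus at least $T'/2\ge\min\{T,d\}/(8m)$.

*A hidden pair.* Set
$$n:=\min\big\{d,\ \max\{4m,\lceil(\rho T)^{1/3}\rceil\}\big\},\qquad s:=\min\{\lfloor\rho\rfloor,n\},\qquad\pi:=\frac sn,\qquad\mu:=\frac1{12m}.$$
Under the reference law $\nu_0$, put $y=\xi$ and draw conditionally independent hints $\zeta_1,\dots,\zeta_n$. Independently draw a uniform $s$-element set $F\subset[n]$, and put $x_l=\mathbf 1\{l\in F\}\zeta_l/2$.

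For $i<j\le n$, the law $\nu_{ij}$ makes two changes. The hints $\zeta_i,\zeta_j$ are linked, and $x_j=\mathbf 1\{i\in F\}\zeta_j/2$. In all cases $\|x\|_2^2\le(s+1)/4\le\rho$.

If $\{i,j\}\not\subset S$, then $\nu_{ij}^S=\nu_0^S$, by the exchangeability of $F$ and the marginal laws of linked hints. For any $S$, the two laws can be coupled to agree unless $F$ contains $i$ or $j$. Hence
$$\mathrm{TV}(\nu_0^S,\nu_{ij}^S)\le2\pi\,\mathbf 1\{i,j\in S\}. \tag{14}$$

Under $\nu_{ij}$, let $E$ be the event that $i\in F$ and $\zeta_i=\zeta_j$. It has probability $\pi\mu$ and is independent of $y$. The comparator $(\mathbf e_i+\mathbf e_j)/2$ predicts $y/2$ on $E$ and zero otherwise. Its risk is $1-3\pi\mu/4$.

If $\{i,j\}\not\subset S$, revealing $F$ and applying (13) shows that the Bayes risk is at least $1-3\mu^2m\pi=1-\pi\mu/4$. If $\{i,j\}\subset S$, these two attributes carry no information about $y$ outside $E$, so the Bayes risk is at least $1-\pi\mu/4-\pi\mu$. The expected regret in round $t$ is therefore at least
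$$\pi\mu\Big(\frac12-\mathbb P_{\nu_{ij}}(i,j\in S_t)\Big). \tag{15}$$

Use this law for $T':=\min\{T,\lfloor n^2/(16m^2\pi)\rfloor\}$ rounds, with a uniformly random pair. Any $S_t$ contains at most a fraction $m^2/n^2$ of the pairs. By (12) and (14), the average of the probability in (15) is at most
$$\frac{m^2}{n^2}(1+2\pi T')\le\frac1{16}+\frac18<\frac14.$$
The argument of the floor in $T'$ is at least $1$. It follows that
$$R_T^*\ge\frac{\pi\mu T'}4\ge\frac1{48m}\min\Big\{\pi T,\frac{n^2}{32m^2}\Big\}.$$
Finally, $\min\{d,(\rho T)^{1/3}\}\le n\le4m(\rho T)^{1/3}$ and $\pi\ge\frac12\min\{1,\rho/n\}$. Thus $\pi T\ge\min\{T,(\rho T)^{2/3}\}/(8m)$, and the second bound follows. ∎

### C.3 Proof of Proposition 9

*The case $m<2k$.* Partition $[2k]$ into sets $A_+$ and $A_-$ of size $k$, and let $\chi_l=\pm1$ on $A_\pm$. The two comparators predict $h_\pm(x):=k^{-1}\sum_{l\in A_\pm}x_l$.

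Under $\nu_0$, draw $I,J$ independently and uniformly from $[2k]$ and put $x=(\chi_I\mathbf e_I-\chi_J\mathbf e_J)/2$. Then $h_+=h_-\in\{0,\pm1/(2k)\}$. Let $y$ be a sign with this conditional mean.

For $\sigma\in\{\pm1\}$, define $\omega_\sigma$ by drawing a uniform sign $y$ and a uniform $I\in[2k]$, and putting $x=\sigma y\chi_I\mathbf e_I/2$. The two hard laws are
$$\nu_\sigma:=(1-\delta)\nu_0+\delta\omega_\sigma,\qquad\delta:=\frac1{200k^4\sqrt T}.$$
Under $\omega_\sigma$ we have $h_+-h_-=\sigma y/(2k)$ and $\mathbb Eh_+^2=\mathbb Eh_-^2$. Therefore, under $\nu_\sigma$, the risk of $h_\sigma$ is smaller than that of $h_{-\sigma}$ by $\delta/k$.

Every admissible $S$ misses some $j\in[2k]$. We claim that
$$\omega_\sigma^S\le4k\,\nu_0^S\quad\text{pointwise}. \tag{16}$$
An outcome $(x_S,y)$ with $x_S=\pm\mathbf e_i/2$ has mass at most $1/(4k)$ under $\omega_\sigma$. Under $\nu_0$ it arises from $(I,J)=(i,j)$ or $(j,i)$, so its mass is at least $1/(16k^2)$. An outcome with $x_S=0$ has mass at most $1/2$ under $\omega_\sigma$, and at least $1/(4k)$ under $\nu_0$, from $I=J$. This proves (16).

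Bounding KL by the chi-squared divergence and using (16),
$$\mathrm{KL}(\nu_+^S\|\nu_-^S)\le\frac{4k\delta^2}{1-\delta}\sum|\omega_+^S-\omega_-^S|\le16k\delta^2.$$
By (12) and Pinsker's inequality, the two transcript laws are at total variation distance at most $1/2$.

Now let $h$ be any function of $x_S$. Suppose $S\supset A_\tau$ for a sign $\tau$, and put $r^2:=\mathbb E_{\nu_0}(h-h_\tau)^2$. Under $\nu_0$, the predictor $h_\tau$ is the conditional mean of $y$. By (16) and Cauchy–Schwarz, the risk of $h$ minus that of $h_\tau$ under $\nu_\sigma$ is at least
$$(1-\delta)r^2-3\delta\,\mathbb E_{\omega_\sigma}|h-h_\tau|\ge\frac{r^2}2-6\delta\sqrt k\,r\ge-18k\delta^2.$$

Suppose instead that $S$ misses some $i\in A_+$ and some $j\in A_-$. The draws $(i,j)$ and $(j,i)$ both give $x_S=0$, with opposite conditional means $\pm1/(2k)$. Hence $\mathbb E_{\nu_0}(h-h_\sigma)^2\ge1/(8k^4)$. The loss of $h_\sigma$ is at most $2$, so the excess risk of $h$ under $\nu_\sigma$ is at least $1/(16k^4)-2\delta\ge\delta/k$.

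In all cases the conditional regret under $\nu_\sigma$ is at least
$$\frac\delta k\,\mathbf 1\{S_t\not\supset A_\sigma\}-18k\delta^2.$$
The set $S_t$ cannot contain both groups. Averaging over $\sigma$ and using the total variation bound, the regret per round is at least $\delta/(4k)-18k\delta^2\ge\delta/(8k)$. This proves the first claim.

*The case $m=k$.* Set
$$n:=\min\{d-k,\lfloor8\rho\rfloor\},\qquad\mu:=\frac1{4k^3},\qquad\varepsilon:=\min\Big\{\mu,\frac n{2k\sqrt T}\Big\}.$$
Then $n\ge6$ and $n\ge\rho/2$. For $l\le n$, let $x_l=\zeta_l/4$, where the $\zeta_l$ are hints for $\xi$. On a further set $K$ of $k-2$ attributes, let the $x_l$ be independent and uniform in $\{\pm1/(2k)\}$. Put
$$y:=\frac\xi2+\frac1{2k}\sum_{l\in K}x_l.$$
These examples satisfy (2). Under $\nu_0$ all hints are conditionally independent. Under $\nu_{ij}$ the hints $i,j$ are instead linked with probability $\varepsilon$, independently in each round.

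With $g(S):=\mathbb E[\mathbb E[\xi\mid x_S]^2]$, the Bayes risk for $S$ is
$$\frac{1-g(S)}4+\frac{|K\setminus S|}{16k^4}. \tag{17}$$
Any two of the hints have conditional law $(1+\mu\xi(\zeta+\zeta')+b\zeta\zeta')/4$. Here $b=\mu^2$ for an ordinary pair, and $b=b_\varepsilon:=\mu^2-\varepsilon(1-\mu)^2$ for the hidden pair. The posterior mean given the two hints is $\mu(\zeta+\zeta')/(1+b)$, and its second moment is $2\mu^2/(1+b)$.

It follows that the Bayes predictor for $S^*:=K\cup\{i,j\}$ is linear. Its weights are $1/(2k)$ on $K$ and $2\mu/(1+b_\varepsilon)$ on $i$ and $j$. It is $k$-sparse and has $\ell_1$ norm at most $1$. We take it as the comparator.

For any admissible $S$, reveal whether the pair is linked and, if so, whether it agrees. Then (13) gives $g(S)\le\varepsilon\mu+3\mu^2k\le4\mu^2k$. By (17), a set that misses part of $K$ has Bayes risk at least $1/4$. A set $S\ne S^*$ containing $K$ includes at most two hints and does not include both $i$ and $j$, so $g(S)\le2\mu^2/(1+\mu^2)$. Thus the regret is nonnegative for $S^*$, and for every other set it is at least
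$$\frac{\mu^2}2\Big(\frac1{1+b_\varepsilon}-\frac1{1+\mu^2}\Big)\ge\frac{\mu^2\varepsilon}4.$$

The laws $\nu_0^S$ and $\nu_{ij}^S$ coincide unless $i,j\in S$. Given $\xi$, the four probabilities for $(\zeta_i,\zeta_j)$ are at least $1/5$ under both laws and differ by at most $\varepsilon/4$. Hence
$$\mathrm{KL}(\nu_0^S\|\nu_{ij}^S)\le2\varepsilon^2\,\mathbf 1\{i,j\in S\}.$$
Average over the hidden pair. By (12) and the inequalities of Pinsker and Jensen, the mean total variation distance between transcripts is at most $\varepsilon k\sqrt T/n\le1/2$. Under $\nu_0$, the mean probability that $S_t=S^*$ is at most $1/\binom n2\le1/15$. So under $\nu_{ij}$ we have $S_t\ne S^*$ with average probability at least $1/3$. We conclude that
$$R_T^*\ge\frac{\mu^2\varepsilon T}{12}\ge c\,k^{-9}\min\{T,\rho\sqrt T\}.\qquad∎$$

### C.4 Proof of Theorem 10

The lower bounds follow from Propositions 8 and 9, since $\min\{T,\cdot\}$ is subadditive on nonnegative numbers.

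Predicting zero gives $R_T^*\le T$. This suffices when $T\le B$, and in particular when $T<k$. Otherwise, the better of Theorems 3 and 5 gives $R_T^*\lesssim B+\rho\sqrt T$. This proves parts 1 and 2.

For part 3, assume $T>B$. If $d^2\le(\rho T)^{2/3}$, Theorem 7 gives $R_T^*\lesssim d^2\le B$. Otherwise $(\rho T)^{2/3}\le B<T$, so $\rho^2<T$ and $\rho\sqrt T\le(\rho T)^{2/3}$. Theorem 5 then gives $R_T^*\lesssim B$. ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 1998.
- S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
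- B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *NIPS*, 2016.
- X. Cao, J. Li, L. Liang, M. Xu, and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 2011.
- D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. *COLT*, 2016.
- E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.
- S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NIPS*, 2017.
- S. Kale. Open problem: Efficient online sparse regression. *COLT*, 2014.
- S. Kale, Z. Karnin, T. Liang, and D. Pál. Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*, 2017.
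- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023.
- J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
- N. Zolghadr, G. Bartók, R. Greiner, A. György, and C. Szepesvári. Online learning with costly features and labels. *NIPS*, 2013.
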